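# When Can Graph Coarsening Preserve the Whole Spectrum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large graphs are often coarsened in the hope that the smaller graph has the same spectral properties. Known guarantees cover a few eigenvalues, or assume that the merged nodes are similar. We determine when the distribution of all normalized Laplacian eigenvalues can be preserved. For every sparse subgraph-closed class, with arbitrary weights and one optional ground node, there are three possibilities. If the class is hyperfinite, a bounded number of supernodes suffices. If it contains expanders, error $\epsilon$ can require $(1-O(\epsilon))N$ supernodes out of $N$ nodes. Otherwise the required number is $o(N)$ but unbounded. The obstruction also occurs without weights or a ground node. On the line graph of a random regular graph of large fixed degree, every coarsening to any size $n$ has error $\Theta(1-n/N)$, so the best algorithm beats arbitrary merging by only a constant factor. The random regular graph itself can be coarsened to $O(\epsilon^{-2})$ supernodes.

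## 1 INTRODUCTION

A large graph can be reduced by removing edges or by merging nodes. For the first operation there is a universal guarantee: every graph has a sparse approximation with nearly the same Laplacian spectrum (Batson et al., 2012). For the second, called coarsening, most of the theory concerns the lowest eigenvalues.

Jin, Loukas and JaJa (2020) argued that coarsening should account for the entire spectrum. They proposed distances between the spectra of a graph and its coarsening, and bounded them when the merged nodes have similar neighborhoods or the eigenvectors cluster well. Their experiments classify coarse graphs by heat traces, which depend on every eigenvalue. This leaves a basic question open: does a large graph have a much smaller coarsening with nearly the same distribution of eigenvalues?

There is no information-theoretic obstacle. A distribution on $[0,2]$ is described to accuracy $\epsilon$ by $O(1/\epsilon)$ numbers. By compactness, every graph is spectrally close to *some* graph whose size depends only on $\epsilon$. The issue is whether such a graph can be reached by merging nodes.

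This paper makes the following contributions.

- We answer the question for every sparse subgraph-closed class of weighted graphs, allowing one ground node. Up to a logarithm and a change of accuracy, the number of supernodes needed is the size of the fragments into which the graphs can be cut.
- We show that every bounded-degree expander, once grounded, has weights for which the elementary interlacing bound is tight up to a constant, for all coarsenings simultaneously.
- We prove the same for a natural family of simple, unweighted, regular graphs of bounded degree.
- We give an algorithm for the positive cases, and a second one that coarsens locally tree-like regular graphs to bounded size.

## 2 RELATED WORK

Loukas and Vandergheynst (2018) and Loukas (2019) control the Laplacian on a prescribed low-dimensional subspace. Jin et al. (2020) treat both ends of the spectrum, and Chen et al. (2023) relate a similar objective to Gromov–Wasserstein distances and kernel $k$-means. These results bound the error of particular partitions. To our knowledge, none decides whether a small coarsening with the right eigenvalue distribution exists.

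The distance we use is due to Gu, Hua and Liu (2015), who also bound its change under contractions by interlacing. Cohen-Steiner et al. (2018) estimate the eigenvalue distribution in time independent of the graph size. They also use the spectra of small pieces of planar graphs, and Algorithm 1 follows that idea. The compactness argument above is Alon's observation for local statistics, which Lyons et al. (2025) showed to be ineffective in that setting. There the small graph need not be a quotient of the large one.

Our lower bounds borrow several known devices. The graph of node pairs in Appendix A is a fiber product as in Stallings (1983), and the inequality proved with it resembles quantum expansion (Hastings, 2007). The use of the local lemma is in the spirit of nonrepetitive colorings (Alon et al., 2002). The cutting arguments in Appendix B are standard.

## 3 PRELIMINARIES

A weighted graph $G$ on $N$ nodes is given by a symmetric nonnegative matrix $W$ with positive degrees $d(u)=\sum_vW(u,v)$. Loops are allowed. With $D$ the diagonal degree matrix, put $A=D^{-1/2}WD^{-1/2}$. The normalized Laplacian is $I-A$, and its eigenvalues are $0=\lambda(1)\le\dots\le\lambda(N)\le2$.

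### 3.1 Graph Coarsening

We use the definition of Jin et al. A partition $S_1,\dots,S_n$ of the nodes defines the coarse graph $G_c$ by
$$W_c(p,q)=\sum_{u\in S_p,\,v\in S_q}W(u,v).$$
The parts may have any sizes and need not be connected. Write $\operatorname{vol}(S)=\sum_{u\in S}d(u)$. The normalized adjacency matrix $A_c$ of $G_c$ is the compression of $A$ to the orthonormal vectors $D^{1/2}\mathbf 1_{S_p}/\sqrt{\operatorname{vol}(S_p)}$.

### 3.2 Graph Fragmentation

Let $K_H(\epsilon)$ be the least $K\ge1$ such that deleting at most an $\epsilon$ fraction of the nodes of $H$ leaves components with at most $K$ nodes.

Let $\mathcal C$ be a class of finite simple graphs that is closed under subgraphs and is *sparse*, meaning that its average degrees are bounded. Let $K_{\mathcal C}(N,\epsilon)$ be the maximum of $K_H(\epsilon)$ over $H\in\mathcal C$ with fewer than $N$ nodes.

The class is *hyperfinite* if $\sup_NK_{\mathcal C}(N,\epsilon)<\infty$ for every $\epsilon>0$ (cf. Elek, 2007). It *contains expanders* if, for some $\Delta$ and $h>0$, it has arbitrarily large members of maximum degree at most $\Delta$ whose combinatorial Laplacian has second eigenvalue at least $h$.

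A *weighted graph over $\mathcal C$* is a weighted graph whose underlying simple graph belongs to $\mathcal C$ after deleting at most one node. We call that node the *ground*, as in an electrical network.

## 4 SPECTRAL DISTANCE

We first fix a distance that remains informative when $n\ll N$, and then state the main results.

### 4.1 The Coarse Spectral Density

The full spectral distance of Jin et al. pads the coarse spectrum with $N-n$ ones and takes the $\ell_1$ distance to $\lambda$. By the triangle inequality it is at least $\sum_i|1-\lambda(i)|-n$. On a simple graph of maximum degree $\Delta$ this is at least $\operatorname{tr}A^2-n\ge N/\Delta-n$, whatever the partition. For strong reductions we therefore compare eigenvalues in proportion.

**Definition 4.1** (Gu et al., 2015)**.** The spectral distance between $G$ and $G_c$ is
$$SD(G,G_c)=\int_0^1\big|\lambda(\lceil tN\rceil)-\lambda_c(\lceil tn\rceil)\big|\,dt.$$

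This is the Wasserstein-1 distance between the two eigenvalue distributions. It equals the $L^1$ distance between their distribution functions, and also the largest difference between their averages of a 1-Lipschitz function. In particular it controls the normalized heat traces of Tsitsulin et al. (2018). It can be computed from $A$ and $A_c$ in place of the Laplacians.

**Property 4.2** (Interlacing)**.** Compressing a symmetric $N\times N$ matrix of norm at most one to an $n$-dimensional subspace moves its eigenvalue distribution by at most $2(1-n/N)$. Hence every coarsening satisfies
$$SD(G,G_c)\le2(1-n/N).$$

*Proof.* By Cauchy interlacing, the number of eigenvalues below any threshold drops by between $0$ and $N-n$. The distribution functions therefore differ by at most $1-n/N$ on $[-1,1]$. ∎

### 4.2 Characterization of Coarsenable Classes

Let $n_{\mathcal C}(N,\epsilon)$ be the least $n$ such that every weighted graph over $\mathcal C$ with at most $N$ nodes has a coarsening with at most $n$ supernodes and $SD\le\epsilon$.

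**Theorem 4.3.** Let $\mathcal C$ be sparse and closed under subgraphs. For every $\epsilon\in(0,1/8]$ there is $c>0$ such that, for all $N\ge2$ and with $K=K_{\mathcal C}(N,\epsilon)$,
$$n_{\mathcal C}(N,18\epsilon)\le\frac{2K}{\epsilon^2},\qquad n_{\mathcal C}(N,c)\ge\frac{cK}{\log 2K}.\tag{1}$$
Moreover, exactly one of the following holds.

1. $\mathcal C$ is hyperfinite, and $n_{\mathcal C}(N,\epsilon)$ is bounded in $N$ for every $\epsilon>0$.
2. $\mathcal C$ is not hyperfinite and does not contain expanders. Then $n_{\mathcal C}(N,\epsilon)=o(N)$ for every $\epsilon>0$, but it is unbounded for some $\epsilon>0$.
3. $\mathcal C$ contains expanders. Then there are a constant $C$ and infinitely many $N$ such that $n_{\mathcal C}(N,\epsilon)\ge(1-C\epsilon)N$ for all $\epsilon>0$.

If $\mathcal C$ is also closed under attaching leaves, this trichotomy holds without the ground node.

*Proof.* Appendix B. ∎

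Planar graphs, and graphs excluding any fixed minor, have $K=O(\epsilon^{-2})$ (Lipton and Tarjan, 1980; Alon et al., 1990). For them $O(\epsilon^{-4})$ supernodes suffice, regardless of the weights. The lower bounds come from the following statement about individual graphs.

**Proposition 4.4.** For all $\Delta$ and $h>0$ there is $c>0$ with the following properties. Let $H$ be a simple graph with at least two nodes and maximum degree at most $\Delta$.

(a) Suppose the combinatorial Laplacian of $H$ has second eigenvalue at least $h$. Then $H$ together with a ground node can be weighted so that every coarsening has $SD\ge c(1-n/N)$.

(b) Suppose $K\ge1$ and every set $U$ of at most $K$ nodes has at least $h|U|$ outgoing edges. Then $H$ together with a ground node can be weighted so that every coarsening with $n\log 2n\le cK$ has $SD\ge c$.

*Proof.* Appendix A. ∎

The weights hide a coloring of $H$ in the node degrees. The spectrum of $G$ does not see this coloring, but merging does. To retain the second spectral moment, a coarsening must behave like a color-preserving covering map. A random coloring and expansion together rule out such maps.

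These weights are adversarial. The next theorem reaches the conclusion of part (a) with no weights, loops or ground node. Recall that the line graph of $H$ has a node for each edge of $H$, and two nodes are adjacent when the edges meet.

**Theorem 4.5.** For every sufficiently large $k$ there is $c_k>0$ such that the following holds. Let $G$ be the line graph of a uniformly random simple $k$-regular graph, so that $G$ is simple and $(2k-2)$-regular. With probability tending to one as its size $N$ grows, every coarsening of $G$, with any number $n$ of supernodes, satisfies
$$c_k\Big(1-\frac nN\Big)\le SD(G,G_c)\le2\Big(1-\frac nN\Big).$$

*Proof.* Appendix C. ∎

Once $n$ exceeds a constant, the proof uses a single quadratic test function. Thus even the mean and the variance of the spectrum cannot both be preserved.

## 5 ALGORITHMS

We give two constructions. The first supplies the upper bound in Theorem 4.3. The second shows that some unweighted expanders can be coarsened, so expansion alone does not explain the lower bounds.

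### 5.1 Fragment Sampling

**Algorithm 1.** The input is $G$, a number $\epsilon\le1/4$, and a set of at most $\epsilon N$ nodes whose removal leaves components of size at most $K$.

1. Set $J=\lceil\epsilon^{-2}\rceil$. If $N\le4KJ$, return $G$.
2. Group the components into blocks of between $K$ and $2K$ nodes, leaving out fewer than $K$ nodes.
3. Sample $J$ blocks uniformly without replacement.
4. Keep each sampled node as its own supernode, and merge all other nodes of $G$ into one.

**Analysis.** The guarantee does not depend on the weights or degrees.

**Proposition 5.1.** Algorithm 1 returns at most $4K\lceil\epsilon^{-2}\rceil$ supernodes, and $\mathbb E\,SD(G,G_c)\le9\epsilon$.

*Proof.* Appendix D. ∎

**Time complexity.** Given the deleted set, the running time is linear in the size of $G$.

### 5.2 Level Coarsening

Fix $k\ge3$ and put $\rho=2\sqrt{k-1}/k$. A sequence of simple $k$-regular graphs with $N\to\infty$ is *locally tree-like* if it has $o(N)$ cycles of each fixed length. Random regular graphs are an example. The construction collapses the levels of trees, as in the proof of the Alon–Boppana bound (Nilli, 1991).

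**Algorithm 2.** The input is a large graph from such a sequence, and $\epsilon>0$.

1. Let $R$ be the radius of a random point of the disc of radius $\rho$ with density proportional to $(1-x^2-y^2)^{-3/2}$. Set $J=\lceil1/\epsilon\rceil$. Choose rationals $t_1,\dots,t_J\ge0$ such that $r_j=\rho/\sqrt{1+t_j}$ is within $\epsilon$ of the $j/J$ quantile of $R$.
2. For each $j$, take induced complete $(k-1)$-ary trees with $J$ levels, as many as the denominator of $t_j$. Let $S_{j,i}$ be the union of their $i$-th levels.
3. Form a supernode from each $S_{j,i}$ and $t_j|S_{j,i}|$ extra nodes. All trees and extra nodes are chosen disjoint, with no edges between them.
4. Merge the remaining nodes into one supernode.

**Analysis.** The limiting spectrum is an exact mixture of the spectra of long weighted paths, which gives the following.

**Proposition 5.2.** For all sufficiently large graphs in a locally tree-like $k$-regular sequence, Algorithm 2 returns $\lceil1/\epsilon\rceil^2+1$ supernodes with $SD(G,G_c)=O(\epsilon)$.

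*Proof.* Appendix D. ∎

The spectrum of a regular graph determines that of its line graph. Nevertheless, for a random regular graph of large degree, the first survives coarsening to bounded size and the second survives no proportional reduction.

**Time complexity.** For fixed $k$ and $\epsilon$, a greedy search finds the trees in linear time.

## 6 CONCLUSION

Coarsening has no universal guarantee for the eigenvalue distribution, even on simple regular graphs of bounded degree. On sparse subgraph-closed classes with arbitrary weights, its power is governed by fragmentation, and sampling fragments is nearly optimal in the sense of (1).

The constants in our lower bounds are small and have not been optimized. The bounds concern coarsening as defined in Section 3.1, and do not cover methods that reassign the coarse weights afterwards. Characterizing the coarsenable unweighted graphs remains open. Theorem 4.5 and Proposition 5.2 show that the answer depends on more than expansion.

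---

# Supplementary Material

## A Proof of Proposition 4.4

### A.1 The Weights

Let $H=(V,E)$ have $\nu$ nodes, and write $\deg$ for its unweighted degrees. Both hypotheses exclude isolated nodes. Sums over $(u,v)$ run over oriented edges, and sums over $uv$ run over unoriented edges.

Fix a coloring $\chi_0$ with at most $\Delta(\Delta^2+1)$ colors, such that distinct nodes within distance two have different colors and nodes of equal color have equal degree. Let $z=2^{2\Delta+8}$, and let $\chi_1:V\to[z]$ be a second coloring, chosen below. Number the pairs of colors by $1,\dots,R$, where $R=\Delta(\Delta^2+1)z$. Call the resulting number $\chi(v)$ the *color* of $v$.

For a large constant $\Lambda=\Lambda(\Delta,h)>1$, put
$$d(v)=\Lambda^{2^{\chi(v)}},\qquad b_{uv}=\Big(\frac1{\deg u}+\frac1{\deg v}\Big)^{1/2},\qquad a=\frac{\Lambda^{-2^{R-1}}}{4\Delta}.$$
Give each edge $uv$ the weight $ab_{uv}\sqrt{d(u)d(v)}$. The weights at $v$ sum to less than $d(v)$. Join $v$ to the ground by the remaining weight, so that its weighted degree is $d(v)$.

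Finally, put a loop at the ground. We compute in the limit where its weight tends to infinity. There are finitely many partitions, so positive lower bounds proved in the limit hold, after halving, for a large finite weight.

Consider a partition with $r=n-1$ parts that avoid the ground. Put $w(u)=d(u)/\operatorname{vol}(S_p)$ for $u$ in such a part $S_p$, and $w(u)=0$ for $u$ in the part of the ground. Then $\sum_uw(u)=r$. In the limit, $A=aB\oplus(1)$ and $A_c=aQ\oplus(1)$, where $B$ has entry $b_{uv}$ on each edge and
$$Q(p,q)=\sum_{(u,v):\,u\in S_p,\,v\in S_q}b_{uv}\sqrt{w(u)w(v)}.$$
We have $\operatorname{tr}B^2=2\nu$ and $\|aQ\|\le\|aB\|\le1/2$.

If $r=0$, then $SD\ge1/4$. Otherwise take a 1-Lipschitz function that equals $2a^2-x^2$ on $[-1/2,1/2]$ and vanishes at $1$. Its average over the spectrum of $A$ is zero, so
$$SD(G,G_c)\ge\frac{a^2(2r-\operatorname{tr}Q^2)}{r+1}.\tag{2}$$

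### A.2 The Loss in the Second Moment

A *cell* is a nonempty intersection of a part with a color class. The function $w$ is constant on each cell. For an edge $uv$, let $m_{uv}$ be the number of edges between the cells of $u$ and $v$. These edges form a matching, so $m_{uv}w(u)\le1$ and $m_{uv}w(v)\le1$. Define
$$\mathcal D_{uv}=w(u)\big(1-m_{uv}w(v)\big)+w(v)\big(1-m_{uv}w(u)\big),\qquad\mathcal D=\sum_{uv}\mathcal D_{uv}.$$

**Lemma A.1.** We have
$$2r-\operatorname{tr}Q^2\ge\frac{2\mathcal D}{\Delta}-8R^4\Lambda^{-1/2}\,r\Big(1-\frac r\nu\Big).$$

*Proof.* The *type* of $(u,v)$ is $(\chi(u),\chi(v))$. It determines $b_{uv}$, so we write $b_\tau$ for a type $\tau=(i,j)$. If $m$ edges of type $\tau$ lead from $S_p$ to $S_q$, put
$$\alpha_\tau(p,q)=\frac{m\Lambda^{2^i}}{\operatorname{vol}(S_p)},\qquad\beta_\tau(p,q)=\frac{m\Lambda^{2^j}}{\operatorname{vol}(S_q)}.$$
Then $Q(p,q)=\sum_\tau b_\tau\sqrt{\alpha_\tau\beta_\tau}$. A node has at most one neighbor of each color, so $\sum_q\alpha_\tau(p,q)\le1$ and $\sum_p\beta_\tau(p,q)\le1$.

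Expand $\sum_{p,q}Q(p,q)^2$. The terms with two equal types contribute
$$\sum_{(u,v)}b_{uv}^2m_{uv}w(u)w(v)=2\sum_{(u,v)}\frac{m_{uv}w(u)w(v)}{\deg u}=2r-2\sum_{(u,v)}\frac{w(u)(1-m_{uv}w(v))}{\deg u},$$
which is at most $2r-2\mathcal D/\Delta$.

The integers $2^i-2^j$ with $i\ne j$ are distinct. Given two different types, name them $\tau$ and $\sigma$ so that $\tau$ has the larger such integer. Then $\alpha_\sigma\beta_\tau\le\alpha_\tau\beta_\sigma/\Lambda$ for every $(p,q)$, and hence
$$\sqrt{\alpha_\tau\beta_\tau\alpha_\sigma\beta_\sigma}\le\Lambda^{-1/2}\alpha_\tau\beta_\sigma.$$
This vanishes if both parts are singletons. If $r_2$ of the $r$ parts are not singletons, it follows that $\sum_{p,q}\alpha_\tau\beta_\sigma\le2r_2$. Since $b_\tau b_\sigma\le2$, all mixed terms contribute at most $4R^4\Lambda^{-1/2}r_2$. Finally, $r_2\le\min(r,\nu-r)\le2r(1-r/\nu)$. ∎

Call an edge *strong* if $m_{uv}\min(w(u),w(v))>1/2$, and *weak* otherwise. The edges between two given cells are either all strong or all weak. From the definition of $\mathcal D_{uv}$,
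$$|w(u)-w(v)|\le\mathcal D_{uv}\quad\text{for every edge},\tag{3}$$
$$2m_{uv}w(u)w(v)\le\max(w(u),w(v))\le2\mathcal D_{uv}\quad\text{for every weak edge}.\tag{4}$$

The strong edges between two cells cover nodes of $w$-mass greater than $1/2$ on each side, while a part has mass at most one. This has two consequences.

- **(S1)** Each part has at most one cell incident to strong edges, and that cell has strong edges to at most $2\Delta$ cells.
- **(S2)** A cell has strong edges to at most one cell of any given $\chi_0$-color. Otherwise some node would have two neighbors of that color.

### A.3 Proof of Part (a)

For $E'\subseteq E$, define a graph $\Gamma(E')$ whose nodes are the ordered pairs $(u,u')$ with $\chi_0(u)=\chi_0(u')$. Join $(u,u')$ to $(v,v')$ when $uv$ and $u'v'$ both lie in $E'$. By the choice of $\chi_0$, the node $v'$ is determined by $u'$ and $v$. In particular, diagonal pairs are adjacent only to diagonal pairs.

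Choose $\chi_1$ uniformly at random. Fix $E'$ and an off-diagonal component of $\Gamma(E')$ with more than $\nu/2$ distinct first coordinates. The equalities $\chi_1(u)=\chi_1(u')$ on this component tie more than $\nu/2$ nodes into groups of size at least two. They all hold with probability at most $z^{-\nu/4}$. The union bound over $E'$ and components is
$$2^{\Delta\nu/2}\nu^2z^{-\nu/4}=\nu^24^{-\nu}<1.$$
We fix a coloring $\chi_1$ for which none of these events occurs.

Now take any partition, and let $E'$ be its set of strong edges. Let $\mathcal Z$ consist of the whole diagonal, treated as one set, and of every off-diagonal component that contains a pair of nodes from a common cell. By (S2), every pair in such a component lies in a common cell. The component therefore has at most $\nu/2$ first coordinates.

For $Z\in\mathcal Z$, let $i_Z(u)$ count its pairs with first coordinate $u$, and put $f_Z(u)=w(u)\sqrt{i_Z(u)}$. Then
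$$\sum_Zf_Z(u)^2=|\text{cell of }u|\cdot w(u)^2\le w(u).\tag{5}$$
The edges of $Z$ above an edge $uv$ form a matching, so there are at most $\sqrt{i_Z(u)i_Z(v)}$ of them. If $uv$ is strong, their total number over all $Z$ is $m_{uv}$. Hence $m_{uv}w(u)w(v)\le\sum_Zf_Z(u)f_Z(v)$ for strong edges.

Let $L$ be the combinatorial Laplacian of $H$. Using (4) for the weak edges, we obtain
$$\begin{aligned}3\mathcal D&\ge\sum_u\deg(u)\,w(u)-2\sum_{uv\text{ strong}}m_{uv}w(u)w(v)\\&\ge\sum_u\deg(u)\Big(w(u)-\sum_Zf_Z(u)^2\Big)+\sum_Zf_Z^\top Lf_Z.\end{aligned}$$

By hypothesis, $f^\top Lf\ge h\big(\|f\|^2-(\sum_uf(u))^2/\nu\big)$ for all $f$. Put $\gamma=\min(1,h/2)$. An off-diagonal $f_Z$ is supported on at most $\nu/2$ nodes, so $f_Z^\top Lf_Z\ge\gamma\|f_Z\|^2$. On the diagonal $f_Z=w$, and $w^\top Lw\ge\gamma(\|w\|^2-r^2/\nu)$. By (5) and $\deg(u)\ge\gamma$, the squared norms cancel, leaving
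$$3\mathcal D\ge\gamma\,r(1-r/\nu).$$

For $\Lambda$ large in terms of $\Delta$ and $h$, Lemma A.1 gives $2r-\operatorname{tr}Q^2\ge\frac{\gamma}{3\Delta}r(1-r/\nu)$. Since $N=\nu+1$, we have $1-r/\nu\ge1-n/N$, and (2) proves the claim. ∎

### A.4 Proof of Part (b)

Let $n_*\ge0$ be the largest integer with $(n_*+1)^{2\Delta n_*+1}z^{n_*}\le2^K$. For small $c$, the condition $n\log2n\le cK$ implies $n\le n_*$.

Choose $\chi_1$ uniformly at random. Call a subtree of $H$ with $K$ nodes *bad* if its coloring by $\chi_1$ factors through a homomorphism to a graph on $[n_*]$ of maximum degree at most $2\Delta$. There are at most $(n_*+1)^{2\Delta n_*}$ such graphs. Each has $z^{n_*}$ colorings and receives at most $n_*(2\Delta)^K$ homomorphisms from the tree. A given tree is therefore bad with probability at most $(4\Delta/z)^K$.

Counting closed walks around trees shows that a node lies in at most $\Delta^{2K}$ subtrees with $K$ nodes. So each tree meets at most $(2\Delta^2)^K$ trees, itself included. The local lemma (Erdős and Lovász, 1975) states that events of probability at most $\pi$ can all be avoided if each is mutually independent of all but $m$ others and $e\pi(m+1)\le1$. It applies because $z\ge8e\Delta^3$. Fix a coloring $\chi_1$ with no bad tree.

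Take a partition with $n\le n_*$ parts. By (S1), mapping nodes to their cells sends the strong edges to a graph with at most $n_*$ nodes and maximum degree at most $2\Delta$. Hence every component $Z$ of the spanning subgraph of strong edges has at most $K$ nodes.

Apply the expansion hypothesis to $\{u\in Z:w(u)>t\}$, integrate over $t>0$, and sum over $Z$. An edge inside a component contributes $|w(u)-w(v)|$. Any other edge is weak and contributes $w(u)+w(v)$. By (3) and (4),
$$hr\le4\mathcal D.$$
For large $\Lambda$, Lemma A.1 gives $2r-\operatorname{tr}Q^2\ge hr/(4\Delta)$, and (2) proves the claim. ∎

## B Proof of Theorem 4.3

**The upper bound in (1).** A graph with fewer than $1/\epsilon$ nodes can be left unchanged. Otherwise deleting the ground removes at most an $\epsilon$ fraction of the nodes, so $K_G(2\epsilon)\le K$. Proposition 5.1, with parameter $2\epsilon$, gives a coarsening with distance at most $18\epsilon$ and at most $2K/\epsilon^2$ supernodes.

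**The lower bound in (1).** The case $K=1$ is trivial. Otherwise take $H\in\mathcal C$ with $\nu<N$ nodes and $K_H(\epsilon)=K$. Let $\bar d$ bound the average degrees in $\mathcal C$. Delete the nodes of degree greater than $\Delta=\lceil2\bar d/\epsilon\rceil$. There are at most $\epsilon\nu/2$ of them.

Repeatedly remove a set $U$ of at most $K-1$ nodes that has fewer than $\epsilon|U|/2$ edges to the rest of the current graph. Suppose this exhausted the graph. Then at most $\epsilon\nu/2$ edges would have been cut, and deleting one endpoint of each would show $K_H(\epsilon)\le K-1$. So a nonempty subgraph remains. It satisfies the hypothesis of Proposition 4.4(b) with $K-1$ and $h=\epsilon/2$. This gives the bound after decreasing $c$.

**The trichotomy.** By (1), $n_{\mathcal C}(\cdot,\epsilon)$ is bounded for every $\epsilon$ exactly when $\mathcal C$ is hyperfinite. If $\mathcal C$ contains expanders, Proposition 4.4(a) gives case 3. It remains to show that a class without expanders has $K_{\mathcal C}(N,\epsilon)=o(N)$.

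Suppose instead that, for some $\epsilon,\delta\in(0,1)$, there are $H\in\mathcal C$ of arbitrarily large size $\nu$ with $K_H(\epsilon)>\delta\nu$. Delete the nodes of high degree as above, and put $h=\epsilon/(2+2\log_2(1/\delta))$. Repeatedly split a piece with more than $\delta\nu$ nodes along a cut that has fewer than $h|U|$ edges, where $U$ is its smaller side.

Each node is on the smaller side at most $1+\log_2(1/\delta)$ times, so at most $\epsilon\nu/2$ edges are cut. Since $K_H(\epsilon)>\delta\nu$, a piece with more than $\delta\nu$ nodes must survive. Its edge expansion is at least $h$. By Cheeger's inequality (Mohar, 1989), the second eigenvalue of its combinatorial Laplacian is at least $h^2/(2\Delta)$. Thus $\mathcal C$ contains expanders.

**Classes closed under attaching leaves.** The upper bounds are unaffected by forbidding the ground. For the lower bounds, replace the ground in Appendix A by a private leaf with a heavy loop at each node. Now $N=2\nu$. In the limit $A=aB\oplus I_\nu$ and $A_c=aQ\oplus I_{n-r}$, where $r$ counts the parts containing no added leaf.

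The estimates on $Q$ are unchanged, and (2) holds with denominator $n$. Comparing the masses at the eigenvalue $1$ gives $|r/n-1/2|\le2SD$. If $SD\le1/8$, then $r/n\ge1/4$, and Proposition 4.4(b) follows as before. For part (a), we get $1-r/\nu=O(SD)$, and
$$1-\frac nN=\Big(1-\frac r\nu\Big)+\frac{r-n/2}{\nu}\le\Big(1-\frac r\nu\Big)+4SD.\qquad∎$$

## C Proof of Theorem 4.5

Let $H$ be the random $k$-regular graph, with $\nu$ nodes and $N=k\nu/2$ edges. In this section $C$ denotes absolute constants, and $C_k,c_k$ denote positive constants depending only on $k$. By Friedman (2008), the second adjacency eigenvalue of $H$ is at most $3\sqrt k$ with probability tending to one. We assume this event and that of the next lemma.

### C.1 Bundles in a Random Regular Graph

Given a family of node sets, a *bundle* is a set of edges that all join the same two members of the family.

**Lemma C.1.** There is $\beta=\beta(k)>0$ such that, with probability tending to one, the following holds for all $r\le\beta\nu$. For any $b$ sets of at most $r$ nodes each, any edge-disjoint bundles of at least $\ell=\max(2,r/13)$ edges each contain at most $4br$ edges in total.

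*Proof.* We may use the configuration model, which is simple with probability bounded away from zero for fixed $k$ (Bollobás, 1980). In that model, $x$ given edges are all present with probability at most
$$\frac{k^{2x}}{(k\nu-1)(k\nu-3)\cdots(k\nu-2x+1)}\le\Big(\frac{2ek}{\nu}\Big)^x.$$
Here we used that the geometric mean of the factors in the denominator is at least $(N!)^{1/N}\ge N/e$.

Enlarge the sets to size $r$. We count the configurations with $x\ge4br$ edges, noting that $b\le x\le k\nu$.

- The sets can be chosen in at most $(e\nu/r)^{br}\le(e\nu/r)^{x/4}$ ways.
- At most $x/\ell$ pairs of sets carry bundles. Specify how many pairs begin with each set, and then their second members. This gives at most $4^xb^{x/\ell}$ choices, and $b^{1/\ell}\le(k\nu/r)^{1/2}r^{1/\ell}\le C(k\nu/r)^{1/2}$.
- The edges are chosen among at most $xr^2/\ell\le13xr$ node pairs, in at most $(13er)^x$ ways.

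For given $r,b,x$, the probability is therefore at most $(C_k(r/\nu)^{1/4})^x$. Sum over $b\le x$, $x\ge4r$ and $r\le\beta\nu$. For small $\beta$, the sum tends to zero by dominated convergence. ∎

### C.2 The First Two Moments

A coarsening of $G$ is a partition of the edges of $H$ into parts $S_p$, with sizes $s_p$. Put $\theta=1-n/N$. Let $n_1$ parts be singletons, and let $n_2=n-n_1$. The non-singleton parts contain between $\theta N$ and $2\theta N$ edges.

Let $d_p(v)$ be the number of edges of $S_p$ at $v$, and let $V_p$ be the support of $d_p$. Put
$$f_p(uv)=d_p(u)+d_p(v),\qquad x_{pq}=\langle d_p,d_q\rangle=\sum_{e\in S_q}f_p(e).$$
Then $\sum_qx_{pq}=2ks_p$. The matrix $M=(2k-2)A_c+2I$ has entries $x_{pq}/\sqrt{s_ps_q}$. Define
$$\xi_p=\frac{x_{pp}}{s_p}-2,\qquad\eta_p=\frac1{s_p}\sum_ef_p(e)\big(f_p(e)-1\big)-2,$$
$$\delta_p=\frac1{s_p}\sum_q\sum_{e\in S_q}\Big(f_p(e)-\frac{x_{pq}}{s_q}\Big)^2.$$
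All three are nonnegative, and $\xi_p=\eta_p=0$ for singletons. Since $f_p\ge2$ on $S_p$,
$$\sum_{e\notin S_p}f_p(e)\big(f_p(e)-1\big)\le s_p\eta_p.\tag{6}$$
Write $\xi,\eta,\delta$ for the sums over $p$, and put $T=\delta+k\xi$. Expanding the squares gives
$$\operatorname{tr}M=2n+\xi,\qquad\operatorname{tr}M^2=(2k+2)n+\eta-\delta.$$

With $W_H$ the adjacency matrix of $H$, the eigenvalue bound gives
$$(2k+2+\eta_p)s_p=\|f_p\|^2=d_p^\top(kI+W_H)d_p\le(k+3\sqrt k)(2+\xi_p)s_p+\frac{4ks_p^2}{\nu}.$$
Summing over the non-singleton parts, for $k\ge9$,
$$\eta\le2k\xi+6\sqrt k\,n_2+4k^2\theta.\tag{7}$$

Let $g(x)=2k+2-x^2+3k(x-2)$. Then $\operatorname{tr}g(M)=\delta-\eta+3k\xi$, which vanishes for the partition into singletons. Since $g$ is Lipschitz on $[0,2k]$, inequality (7) yields
$$C_k\,n\,SD(G,G_c)\ge\operatorname{tr}g(M)\ge T-6\sqrt k\,n_2-4k^2\theta.\tag{8}$$

We record one more estimate. For $q\ne p$, put $y_{pq}=x_{pq}/s_p$, so that $y_{qp}$ is the mean of $f_p$ on $S_q$. On $S_q$, the mean of $f_p(f_p-1)$ minus the variance of $f_p$ equals $y_{qp}(y_{qp}-1)$. Multiplying by $s_q/s_p$ and using (6),
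$$\sum_{q\ne p}y_{pq}\,|y_{qp}-1|\le\delta_p+\eta_p.\tag{9}$$

### C.3 The Cost of Non-Singleton Parts

**Lemma C.2.** For large $k$, we have $n_2\le CT/k+C_k\theta$.

*Proof.* Call $p\ne q$ *linked* if both $y_{pq}$ and $y_{qp}$ are within $0.01$ of $1$. Linked parts have $0.98\le s_q/s_p\le1.03$. A part is linked to at most $2k/0.99$ others. An unlinked pair satisfies
$$y_{pq}\le103\big(y_{pq}|y_{qp}-1|+y_{qp}|y_{pq}-1|\big).$$
By (9), the sum of $y_{pq}$ over unlinked ordered pairs is at most $206(\delta+\eta)$.

*Step 1: typical parts.* For linked $p,q$, let $O_{pq}$ be the set of oriented edges $(u,v)$ of $S_p$ with $d_q(u)=1$ and $d_q(v)=0$. It is a partial orientation of $S_p$, and
$$0\le x_{pq}-|O_{pq}|\le\sum_{e\in S_p}f_q(e)\big(f_q(e)-1\big).$$
Using (6) and $s_q\le1.03s_p$, we get
$$\sum_{p:\,s_p\ge2}\Big(2k-\frac1{s_p}\sum_{q\text{ linked to }p}|O_{pq}|\Big)\le2n_2+\xi+208(\delta+\eta).$$
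Each summand is nonnegative. Call a non-singleton part *typical* if its summand is at most $0.02k$. By (7), the number of non-singleton parts that are not typical is at most
$$C\big(T/k+n_2/\sqrt k+k\theta\big).\tag{10}$$

*Step 2: bundles inside a typical part.* Fix a typical part $p$, of size $s$. Call a pair $q,q'$ of parts linked to $p$ *useful* if $O_{pq}$ and $O_{pq'}$ orient at least $\max(2,0.4s)$ edges oppositely. Those edges form a bundle between $V_q$ and $V_{q'}$. We claim that there are at least $0.3k^2$ useful ordered pairs.

Let $j(u,v)\le k$ count the sets $O_{pq}$ containing $(u,v)$. These $2s$ numbers sum to at least $1.98ks$. Summed over ordered pairs $q,q'$, the number of oppositely oriented edges is
$$\sum_{(u,v)}j(u,v)j(v,u)\ge\sum_{(u,v)}\big(kj(u,v)+kj(v,u)-k^2\big)\ge1.96k^2s.$$
There are at most $4.09k^2$ ordered pairs, and each contributes at most $s$. So at least $0.3k^2$ of them contribute more than $0.4s$. For $s\ge3$ this exceeds one, which proves the claim.

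Now let $s=2$. At most $0.09k$ of the orientations are incomplete, and at least $1.93k$ are complete. Some complete orientation $\{(u,v),(u',v')\}$ therefore occurs at least $0.48k$ times. At least $0.96k$ orientations contain $(v,u)$, and at most $0.52k$ of those contain $(u',v')$. Hence the reverse orientation occurs at least $0.35k$ times. This gives $2\cdot0.48\cdot0.35k^2\ge0.3k^2$ useful ordered pairs.

In both cases, a maximal matching gives at least $k/30$ disjoint useful pairs.

*Step 3: few parts are typical.* Let $t\in\{2,4,8,\dots\}$ satisfy $5t\le\beta\nu$. Let $\mathcal P_t$ be the typical parts with size in $[t,2t)$, and let $\mathcal Q_t$ be all parts with size in $[0.98t,2.06t]$. Select each $q\in\mathcal Q_t$ independently with probability $1/400$. For large $k$, each $p\in\mathcal P_t$ has a selected useful pair with probability at least $1/2$.

The selected sets $V_q$ have at most $5t$ nodes. Each $p$ with a selected useful pair gives a bundle of at least $\max(2,0.4t)$ edges, and these bundles are edge-disjoint. By Lemma C.1 with $r=5t$, the number of such $p$ is at most $50$ times the number of selected parts. Taking expectations gives $|\mathcal P_t|\le|\mathcal Q_t|/4$.

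Each non-singleton part lies in at most two families $\mathcal Q_t$, and singletons lie in none. So $\sum_t|\mathcal P_t|\le n_2/2$. The typical parts not yet counted have more than $\beta\nu/5$ edges, so there are at most $5k\theta/\beta$ of them. Together with (10),
$$n_2\le\frac{n_2}2+C\Big(\frac Tk+\frac{n_2}{\sqrt k}\Big)+C_k\theta.$$
The lemma follows for large $k$. ∎

### C.4 Completing the Proof

The second eigenvalue of the combinatorial Laplacian of $G$ is at least $k-3\sqrt k\ge1$. Hence at least $n_1\theta$ edges of $G$ join singleton parts to non-singleton parts.

At most $8k^2n_2$ of these edges end in non-singleton parts of size less than $4k$. If $p$ is a singleton and $s_q\ge4k$, then $y_{qp}\le1/2$, and $y_{pq}$ is the number of edges of $G$ between the two parts. By (9), there are at most $2\delta$ edges of this second kind. With Lemma C.2,
$$n\theta\le n_1\theta+n_2\le2T+9k^2n_2\le C_k(T+\theta).$$
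For large $k$, inequality (8) and Lemma C.2 now give
$$C_k\,n\,SD(G,G_c)\ge T/2-C_k\theta\ge(c_kn-C_k)\theta.$$
This proves the lower bound when $n$ exceeds a constant $n_0(k)$.

If $n\le n_0$, the eigenvalue $1$ of $A_c$ has mass at least $1/n_0$. All but one eigenvalue of $A$ are at most $(k-2+3\sqrt k)/(2k-2)\le3/4$. So $SD\ge(1/n_0-1/N)/4$, which is bounded below for large $N$. The upper bound is Property 4.2. ∎

## D Proof of Propositions 5.1 and 5.2

### D.1 Proof of Proposition 5.1

Assume $N>4KJ$. At most $2\epsilon N$ nodes lie outside the blocks, so there are at least $J$ blocks. The principal submatrix of $A$ on their union is block diagonal. Let $F$ be its eigenvalue distribution function. By Property 4.2, this distribution is within $4\epsilon$ of that of $A$.

For a block $U$, let $Y_U(x)$ be its number of eigenvalues that are at most $x$, minus $|U|F(x)$. These numbers sum to zero over all blocks and have absolute value at most $2K$. Their sum over the sample therefore has second moment at most $4K^2J$.

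The sample has at least $KJ$ nodes, so at each $x$ its distribution function differs from $F$ by at most $2/\sqrt J\le2\epsilon$ in expectation. Integrating over $[-1,1]$ gives expected distance at most $4\epsilon$.

The sampled submatrix is obtained from $A_c$ by deleting one row and column. By Property 4.2 this adds at most $2/(KJ+1)\le\epsilon$. The total is at most $9\epsilon$, and there are at most $2KJ+1$ supernodes. ∎

### D.2 Proof of Proposition 5.2

By McKay (1981), the eigenvalue distribution of $A$ along a locally tree-like $k$-regular sequence converges to the law on $[-\rho,\rho]$ with density proportional to $\sqrt{\rho^2-x^2}/(1-x^2)$. We have
$$\int_{-\sqrt{\rho^2-x^2}}^{\sqrt{\rho^2-x^2}}\frac{dy}{(1-x^2-y^2)^{3/2}}=\frac{2}{\sqrt{1-\rho^2}}\cdot\frac{\sqrt{\rho^2-x^2}}{1-x^2}.$$
So the limit is the law of $R\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$ and independent of $R$.

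All but $o(N)$ nodes have a tree as their neighborhood of radius $J$, and these neighborhoods have bounded size. Hence the boundedly many trees and extra nodes required by Algorithm 2 exist for large $N$.

Exactly $|S_{j,i+1}|=(k-1)|S_{j,i}|$ edges join two consecutive levels. The corresponding entry of $A_c$ is
$$\frac{|S_{j,i+1}|}{k(1+t_j)\sqrt{|S_{j,i}||S_{j,i+1}|}}=\frac{\rho}{2(1+t_j)}$$
when both levels are padded as in Step 3. To obtain the entry $r_j/2=\rho/(2\sqrt{1+t_j})$, the padding of Step 3 is applied only to the levels with odd $i$, and each even level forms a supernode by itself. Exactly one of any two consecutive levels is then padded, and the entry is
$$\frac{|S_{j,i+1}|}{k\sqrt{(1+t_j)|S_{j,i}||S_{j,i+1}|}}=\frac{r_j}2.$$
We run Algorithm 2 with this convention.

After deleting the last supernode, $A_c$ is a direct sum of $J$ weighted paths. Its eigenvalues are $r_j\cos(\pi i/(J+1))$ for $1\le i,j\le J$. Coupling $R$ and $\Theta$ with their quantiles shows that this distribution is within $O(\epsilon)$ of the law of $R\cos\Theta$. By Property 4.2, restoring the last supernode changes it by at most $2/J^2$. ∎
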